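# Optimal Test of Significance for High-dimensional Thresholds under Sharp Sparsity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individualized minimal clinically important difference is a linear threshold with a high-dimensional coefficient vector. Feng, Duan, Ning and Zhao (2021) gave an asymptotically normal test for one coefficient. Their conditions keep the sparsity $s$ below $n^{1/4}$ at every smoothness level, and they require an accurate estimate of the decorrelation vector. We determine how far these requirements can be relaxed. For smoothness $\alpha\ge2$, dimension $d$ polynomially larger than $s^2$, and a decorrelation vector with at most $s'$ nonzero entries, the minimax separation rate is
$$
n^{-\frac{\alpha}{2\alpha+1}}+\Big(\frac{(s\wedge s')\log d}{n}\Big)^{\frac{2\alpha-1}{2\alpha+1}}+\Big(\frac{s\log d}{n}\Big)^{\frac{2\alpha}{2\alpha+1}} .
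$$
We also obtain the rate for $1<\alpha<2$. The rate is attained by a balanced smoothed decorrelated score, which permits a dense decorrelation vector and needs only a consistent initial estimator. The sparsity condition under which this statistic is asymptotically normal is necessary for every procedure of the same precision. The lower bounds already hold in Manski's binary response model.

**Key Words:** approachability; high-dimensional statistical inference; minimax separation rate; smoothed maximum score.

## 1 Introduction

### 1.1 Motivation: Individualized Thresholds with Many Relevant Covariates

The minimal clinically important difference is the change in a patient-reported score at which patients begin to perceive a benefit. Its individualized version lets this cutoff depend on the patient's clinical profile. To decide whether one characteristic affects the cutoff, we must adjust for all the others.

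Existing theory allows very few of those other characteristics to matter. With a second-order kernel, their number must be of smaller order than $n^{1/9}$. This paper asks how many can be accommodated, and what can still be detected when there are more.

### 1.2 Problem Formulation

We observe $n$ independent copies of $(X,Y,Z)\in\mathbb R\times\{-1,1\}\times\mathbb R^d$, where $d\ge3$. Given fixed, known weights $w(\pm1)>0$, the target $\beta^*$ is the minimizer of
$$
R(\beta)=w(1)P(Y=1,\ X<\beta^TZ)+w(-1)P(Y=-1,\ X>\beta^TZ).
$$
No model is imposed on $Y$ given $(X,Z)$. Writing $\beta^*=(\theta^*,\gamma^{*T})^T$, we test $H_0:\theta^*=0$ against $H_1:\theta^*\ne0$.

Let $H=\nabla^2R(\beta^*)$. The decorrelation vector is $\omega^*=H_{\gamma\gamma}^{-1}H_{\gamma\theta}$, and we put $v^*=(1,-\omega^{*T})^T$. Three quantities govern the problem: a bound $s$ on $\|\beta^*\|_0$, a bound $s'$ on $\|\omega^*\|_0$, and the smoothness $\alpha=\ell+\zeta$ of the conditional density $f(x|y,z)$. The last means that $f$ has $\ell$ derivatives in $x$ and that the $\ell$th is $\zeta$-Hölder.

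### 1.3 From Valid Inference to Optimal Inference

In fixed dimension, Horowitz (1992) smoothed the maximum score criterion of Manski (1975) to obtain a Gaussian limit. Horowitz (1993) showed that the resulting nonparametric rate is optimal. Estimation of the whole vector in high dimension was studied by Mukherjee, Banerjee and Ritov (2021) and by Feng, Ning and Zhao (2022), who obtained the $\ell_2$ rate $(s\log d/n)^{\alpha/(2\alpha+1)}$. Chen, Jing, Liu and Zhang (2024) developed distributed versions, with inference in low dimension and estimation in high dimension.

The closest work is Feng et al. (2021). For $\ell\ge2$, their bias corrected smoothed decorrelated score detects coefficients of order $n^{-\ell/(2\ell+1)}$. Even when the covariates and $\|v^*\|_1$ are bounded, their theorem requires
$$
s^{\frac{4\ell+1}{4\ell+2}}\Big(s^{\frac{4\ell+1}{4\ell+2}}\vee s'\Big)(\log d)^{\frac{4\ell-1}{4\ell+2}}=o\big(n^{\frac{\ell-1}{2\ell+1}}\big). \tag{1.1}
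$$
They give no lower bound. Related recent work obtains root-$n$ inference by targeting a convex surrogate (Liang et al., 2026), by assuming a smooth objective (Deng et al., 2025), or by restricting the model so that a surrogate identifies the threshold (Liu et al., 2026). These results do not cover $\beta^*$ in the present generality.

More is known for linear regression. There the optimal interval length is $n^{-1/2}+s\log d/n$ (Cai and Guo, 2017), and the smaller of two sparsities appears in Javanmard and Montanari (2018). Bradic, Wager and Zhu (2019) introduced sparsity double robustness for treatment effects.

Javanmard and Montanari (2014) avoid a sparse precision matrix by approximately inverting the sample Gram matrix and conditioning on the design. That device is unavailable here. The sample Hessian depends on the responses, and the score need not have conditional mean zero given the covariates.

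### 1.4 Our Contributions

Put $\nu=\alpha\wedge2$ and
$$
\rho_n^*=n^{-\frac{\alpha}{2\alpha+1}}+\Big(\frac{(s\wedge s')\log d}{n}\Big)^{\frac{2\alpha-1}{2\alpha+1}}+\Big(\frac{s\log d}{n}\Big)^{\frac{\alpha\nu}{2\alpha+1}}. \tag{1.2}
$$
For every $\alpha>1$ we construct an asymptotically normal test that detects $|\theta^*|\gg\rho_n^*$. When $s\le d^{1/2-\epsilon}$, we prove that no test detects $|\theta^*|\ll\rho_n^*$. In that range, and for $\alpha\ge2$, the fixed-dimensional rate is therefore attainable if and only if
$$
s\log d\lesssim n^{1/2}\qquad\text{and}\qquad(s\wedge s')\log d\lesssim n^{\frac{\alpha-1}{2\alpha-1}}. \tag{1.3}
$$
To our knowledge, both the upper bound and the last two terms of the lower bound are new. The table compares the results for $\ell\ge2$, omitting logarithms.

| | Feng et al. (2021) | This paper |
|---|---|---|
| Detection boundary | $n^{-\ell/(2\ell+1)}$ | $n^{-\alpha/(2\alpha+1)}$, optimal |
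| Largest $s$ when $\omega^*$ is sparse | $n^{(\ell-1)/(4\ell+1)}$ | $n^{1/2}$, optimal |
| Largest $s$ when $\omega^*$ is arbitrary | not covered | $n^{(\alpha-1)/(2\alpha-1)}$, optimal |

The upper bound rests on estimating only the sparser of the two nuisance vectors. The other is *balanced*, meaning that it approximately solves its population equation in all sparse directions. We achieve this, without any sparsity, by an approachability algorithm.

The lower bound uses an omitted-variable effect. Averaging over covariates whose influence is undetectable turns a zero coefficient into a nonzero one.

### 1.5 Paper Structure and Notation

Section 2 constructs the test and Section 3 gives its limiting distribution. Section 4 establishes optimality, and Section 5 treats linear combinations. All proofs are in the Supplement, which follows the references.

We write $\|a\|_{(k)}=\max_{|I|\le k}\|a_I\|_2$, so that $\|a\|_{(k)}\le\|a\|_2\wedge\sqrt k\|a\|_\infty$. The first basis vector is $e_1$. Distributions may change with $n$. Positive constants $c,C$ depend only on the fixed quantities in the assumptions.

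## 2 Methodology

### 2.1 Review of the Smoothed Decorrelated Score

For a symmetric kernel $K$ and a bandwidth $b$, the gradient and Hessian of the smoothed loss at one observation are
$$
\psi_b(\beta)=\frac{w(Y)YZ}{b}K\Big(\frac{X-\beta^TZ}{b}\Big),\qquad
\Gamma_b(\beta)=-\frac{w(Y)YZZ^T}{b^2}K'\Big(\frac{X-\beta^TZ}{b}\Big).
$$
Write $\nabla R_b(\beta)=E\psi_b(\beta)$. We normalize the decorrelation direction as $u^*=H^{-1}e_1$, which is a positive multiple of $v^*$.

Given estimates $\hat\beta,\hat u$ and $N$ further observations, the one-step form of the decorrelated score with bandwidth $\delta$ is
$$
\hat\theta=e_1^T\hat\beta-\frac1N\sum_{i=1}^N\hat u^T\psi_{\delta,i}(\hat\beta),\qquad
\hat\sigma^2=\frac\delta N\sum_{i=1}^N\{\hat u^T\psi_{\delta,i}(\hat\beta)\}^2,\qquad
\hat U_n=\frac{\sqrt{N\delta}\,\hat\theta}{\hat\sigma}. \tag{2.1}
$$
With $\Delta=\hat\beta-\beta^*$, we have the identity
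$$
\hat\theta-\theta^*=-\frac1N\sum_{i=1}^N\hat u^T\{\psi_{\delta,i}(\hat\beta)-\nabla R_\delta(\hat\beta)\}
-\hat u^T\{\nabla R_\delta(\hat\beta)-H\Delta\}-(\hat u-u^*)^TH\Delta. \tag{2.2}
$$

### 2.2 Balanced Smoothed Decorrelated Score

The last term of (2.2) is small if one error is sparse and small, and $H$ times the other error is small in $\|\cdot\|_{(k)}$. The second error need not be sparse, or even tend to zero.

Both $\beta^*$ and $u^*$ are instances of the following problem. Each observation supplies a random function $\xi(a)$ with $E\xi(a)\approx H(a-a^*)$. We are given a starting point $a_0$, a radius $r\ge\|a_0-a^*\|_2$, a target accuracy $\tau\ll r$, and an integer $k$. Below, $\kappa$ is the eigenvalue bound of Assumption 4.

**Thresholding.** Let $J=\lceil\log^2(r/\tau)\rceil$, $A=1+\lceil16/\kappa^4\rceil$ and $a^{(0)}=a_0$. From $N$ observations form disjoint batches of sizes $N_j=\lfloor N/\{2(J-j+1)^2\}\rfloor$, $j=1,\dots,J$. Let $\bar\xi_j$ be the average of $\xi(a^{(j-1)})$ over batch $j$. Obtain $a^{(j)}$ from $a^{(j-1)}-\kappa\bar\xi_j$ by setting to zero all but the $Ak$ entries of largest magnitude. Return $a_{\rm T}=a^{(J)}$.

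**Balancing.** Let $p=2\log d$, $\Pi(S)=\|S\|_p^2/2$ and $S_0=0$. For observations $t=1,\dots,N$, set
$$
q_t=\frac{\nabla\Pi(S_{t-1})}{\|\nabla\Pi(S_{t-1})\|_2},\qquad a_t=a_0-\frac{2r}{\kappa^2}q_t,\qquad S_t=S_{t-1}+\xi_t(a_t),
$$
with $q_t=0$ if $S_{t-1}=0$. Return $a_{\rm B}=N^{-1}\sum_{t=1}^Na_t$.

**Selection.** Let $\bar\xi$ be the average of $\xi(a_{\rm T})$ over $N$ new observations, and let $\Lambda$ be the slowly diverging factor in (2.4) below. Return $\hat a=a_{\rm T}$ if $\|a_{\rm T}-a_0\|_2\le2r$ and $\|\bar\xi\|_{(k)}\le\Lambda\tau$. Otherwise return $\hat a=a_{\rm B}$.

The first routine is iterative hard thresholding with an enlarged support (Jain, Tewari and Kar, 2014). The second applies Blackwell's (1956) approachability principle in the potential form of Cesa-Bianchi and Lugosi (2003). Sequentially constructed debiasing weights also appear in Deshpande et al. (2018), for adaptively collected linear data.

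What makes balancing possible here is positive definiteness. A sufficiently long step in direction $-q_t$ makes $q_t^TE\xi(a_t)$ negative, so the algorithm needs no estimate of $H$.

### 2.3 Detailed Implementation

Choose integers $1\le m\le s$ and a bandwidth $\delta$. With $M_n$ as in Assumption 3, define
$$
h_k=\Big(\frac{kM_n^2\log d}{n}\Big)^{\frac1{2\alpha+1}},\qquad \rho_n=h_m^{2\alpha-1}+h_s^{\alpha\nu}, \tag{2.3}
$$
$$
\Lambda=\log\frac1{\sqrt{n\delta}\,\rho_n},\qquad r_1=\Lambda h_s^\alpha,\qquad \tau_1=h_m^\alpha+r_1^\nu,\qquad \tau_2=h_m^{\alpha-1}+r_1^{\nu-1}. \tag{2.4}
$$
Split the sample into five folds of size $N=\lfloor n/5\rfloor$.

1. On fold 1, compute an initial estimator $\hat\beta_0$.
2. On fold 2, run Thresholding with $(\xi,a_0,r,\tau,k)=(\psi_{h_s},\hat\beta_0,r_0,h_s^\alpha,s)$, where $r_0$ is a sufficiently small constant. Call the output $\tilde\beta$.
3. Run Thresholding and Balancing on fold 3, and Selection on fold 4, with inputs $(\psi_{h_m},\tilde\beta,r_1,\tau_1,m)$. Call the output $\hat\beta$.
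4. Repeat Step 3 with $\xi(a)=\Gamma_{h_m}(\tilde\beta)a-e_1$ and $(a_0,r,\tau,k)=(0,1/\kappa,\tau_2,m)$. Call the output $\hat u$.
5. On fold 5, compute (2.1), and compare $|\hat U_n|$ with the two-sided normal critical value.

Since $\Gamma_b$ has rank at most one, Steps 2–5 take $O(nd)$ operations.

## 3 Theory

### 3.1 Assumptions

**Definition 1.** Let $\alpha=\ell+\zeta$, with an integer $\ell\ge1$ and $0<\zeta\le1$. A function on $\mathbb R$ is *$\alpha$-smooth with constant $C_0$* if it and its first $\ell$ derivatives are bounded by $C_0$, and its $\ell$th derivative is $\zeta$-Hölder with constant $C_0$.

**Assumption 1.** For all $y$ and $z$, the density $f(\cdot|y,z)$ is $\alpha$-smooth with constant $C_0$.

**Assumption 2.** The kernel $K$ is symmetric, continuously differentiable on $\mathbb R$ and supported on $[-1,1]$. It satisfies $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le\ell$.

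Assumption 1 is the smoothness condition of Feng et al. (2021), with $\ell=1$ now allowed. The vanishing $\ell$th moment of $K$ takes the place of their explicit bias estimate.

**Assumption 3.** $E(v^TZ)^4\le C_0$ for every unit vector $v$, and $E\|Z\|_\infty^4\le M_n^4$ for some $M_n\ge1$.

**Assumption 4.** The eigenvalues of $H$ lie in $[\kappa,1/\kappa]$ for a constant $\kappa\in(0,1)$.

Feng et al. (2021) bound fourth moments of coordinates only, so the first part of Assumption 3 is stronger than their condition. The second part is weaker, as they require $\|Z\|_\infty\le M_n$. They use eigenvalue conditions similar to Assumption 4 to derive the rates of their nuisance estimators.

**Assumption 5.** $\|\beta^*\|_0\le s$, and at least one of $\beta^*$ and $u^*$ has at most $m$ nonzero entries.

**Assumption 6.** $\|\hat\beta_0-\beta^*\|_2\to0$ in probability.

The procedure uses $\alpha$, $\kappa$ and $M_n$, but it is not told which of the two vectors is $m$-sparse. Assumption 6 asks for no rate. It holds for the path-following estimator of Feng, Ning and Zhao (2022) under their conditions, and for best-subset risk minimization under (4.1) below.

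### 3.2 Theoretical Results

Our only growth conditions are
$$
n\delta\to\infty,\qquad n\delta^{2\alpha+1}\to0,\qquad \sqrt{n\delta}\,\rho_n\to0. \tag{3.1}
$$
We first control the nuisance estimates.

**Lemma 1.** *Under Assumptions 1–6 and (3.1), with probability tending to one,*
$$
\|\hat\beta-\beta^*\|_2\le Cr_1,\qquad c\le\|\hat u\|_2\le C,\qquad |(\hat u-u^*)^TH(\hat\beta-\beta^*)|\le C\Lambda^4\rho_n .
$$
*Moreover $r_1\to0$. If $\|u^*\|_0\le m$, then $\|\hat u-u^*\|_2\to0$ in probability.*

**Theorem 1.** *Under Assumptions 1–6 and (3.1), whatever the value of $\theta^*$,*
$$
\frac{\sqrt{N\delta}\,(\hat\theta-\theta^*)}{\hat\sigma}\xrightarrow{d}N(0,1),\qquad P(c\le\hat\sigma\le C)\to1 .
$$
*In particular, $\hat U_n\xrightarrow{d}N(0,1)$ under $H_0$.*

Theorem 1 also yields confidence intervals of length of order $(n\delta)^{-1/2}$. To describe the power, put
$$
\Sigma^*=\Big(\int K^2\Big)E\big[w(Y)^2ZZ^Tf(\beta^{*T}Z|Y,Z)\big],\qquad \sigma_u^2=u^{*T}\Sigma^*u^* .
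$$

**Theorem 2.** *Assume the conditions of Theorem 1.*

1. *If $\sqrt{n\delta}\,|\theta^*|\to\infty$, then $P(|\hat U_n|>t)\to1$ for every fixed $t$.*
2. *If $\|u^*\|_0\le m$ and $\sqrt{N\delta}\,\theta^*/\sigma_u\to\xi_0\in\mathbb R$, then $\hat U_n\xrightarrow{d}N(\xi_0,1)$.*

Multiplying $\delta$ by five preserves (3.1). Sample splitting therefore costs no asymptotic local power.

**Remark 1.** The growth conditions in Theorem 1 of Feng et al. (2021) imply (3.1) with $m=s$, for every bandwidth they allow. Their conditions include $n\delta\to\infty$ and $n\delta^{2\ell+1}=O(1)$. They also force $\sqrt{n\delta}\,M_n^2\eta_1^2/\delta\to0$, where $\eta_1=\sqrt s\,(s\log d/n)^{\ell/(2\ell+1)}$ is their $\ell_1$ estimation rate. Since $\delta\lesssim(s\log d/n)^{1/(2\ell+1)}$ and $\alpha>\ell\ge2$,
$$
M_n^2\eta_1^2/\delta\gtrsim s\Big(\frac{M_n^2s\log d}{n}\Big)^{\frac{2\ell-1}{2\ell+1}}\gtrsim s\rho_n .
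$$
Their conditions on $s'$ and $\|v^*\|_1$ are not needed for this implication.

**Remark 2.** The true sparsities need not be known. One may take
$$
s=\Big\lfloor \frac{n^{1-1/\nu}}{M_n^2\log d}\Big\rfloor,\qquad m=\Big\lfloor \frac{n^{(\alpha-1)/(2\alpha-1)}}{M_n^2\log d}\Big\rfloor,
$$
provided $m\ge1$. Then $\rho_n\le2n^{-\alpha/(2\alpha+1)}$, and the third condition in (3.1) follows from the second.

## 4 Minimax Optimality

Let $\mathcal P(s,s')$ consist of the distributions that satisfy Assumptions 1, 3 and 4 with $M_n=M$ fixed, have $\|\beta^*\|_0\le s$ and $\|\omega^*\|_0\le s'$, and obey the identification condition
$$
R(\beta)-R(\beta^*)\ge\kappa\,(\|\beta-\beta^*\|_2^2\wedge1)\quad\text{for all }\beta. \tag{4.1}
$$
Taking $s'=d-1$ leaves $\omega^*$ unrestricted. In this section $C_0$ is sufficiently large and $\kappa$ sufficiently small, depending only on $\alpha$ and $w$. We assume, for a fixed $\epsilon>0$, that
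$$
s,s'\ge1,\qquad d\to\infty,\qquad s\le d^{1/2-\epsilon},\qquad s\log d=o(n). \tag{4.2}
$$

**Theorem 3.** *Assume (4.2), let $t_n>0$, and let $\rho_n^*$ be given by (1.2).*

1. *Suppose $t_n/\rho_n^*\to\infty$. Let $\hat\beta_0$ minimize the empirical version of $R$ over $\|\beta\|_0\le s$. Take $m=s\wedge(s'+1)$ and $\delta=\{n\rho_n^*(t_n\wedge1)\}^{-1}$. Then, uniformly over $\mathcal P(s,s')$, the rejection probability of the test in Section 2.3 tends to the nominal level when $\theta^*=0$, and to one when $|\theta^*|\ge t_n$.*
2. *Suppose $t_n/\rho_n^*\to0$. Then every sequence of tests $\mathcal T_n$ satisfies*
$$
\inf_{P\in\mathcal P(s,s'):\,|\theta^*|\ge t_n}E_P\mathcal T_n\le\sup_{P\in\mathcal P(s,s'):\,\theta^*=0}E_P\mathcal T_n+o(1).
$$

The next result shows that the sparsity condition in Theorem 1 cannot be weakened, even from $o(1)$ to $O(1)$.

**Theorem 4.** *Assume (4.2), let $m=s\wedge(s'+1)$, and suppose $\sqrt{n\delta}\,\rho_n\not\to0$. Then there are no statistics $\check\theta,\check\sigma$ and constant $C$ such that*
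$$
\sqrt{n\delta}\,(\check\theta-\theta^*)/\check\sigma\xrightarrow{d}N(0,1)\qquad\text{and}\qquad P(0<\check\sigma\le C)\to1
$$
*along every sequence of distributions in $\mathcal P(s,s')$.*

The lower bounds use a mixture over random supports, as in Cai and Guo (2017). In our construction, the second term of (1.2) comes from perturbing both the location of the threshold and the slope of $E(Y|X,Z)$ there. The third comes from curvature of $E(Y|X,Z)$, and it persists even when $\omega^*=0$.

With equal weights, every distribution in the construction has $\operatorname{sign}E(Y|X,Z)=\operatorname{sign}(X-\beta^{*T}Z)$. The lower bounds thus hold within the binary response model with median-zero errors.

**Remark 3.** The restriction $s\le d^{1/2-\epsilon}$ is used only in the lower bounds, and we do not determine the rate outside it. For unbounded sub-Gaussian covariates one may take $M_n^2\asymp\log d$, so the upper bound then has $\log^2d$ in place of $\log d$. The initial estimator in Theorem 3 is combinatorial, but any uniformly consistent estimator can replace it.

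## 5 Hypothesis Testing for the Linear Combination

The threshold of a patient with profile $c_0$ is $c_0^T\beta^*$. Normalize $\|c_0\|_2=1$ and replace $e_1$ by $c_0$ throughout Section 2. Thus $\theta^*=c_0^T\beta^*$ and $u^*=H^{-1}c_0$.

**Theorem 5.** *Let Assumptions 1–6 and (3.1) hold with these definitions. If $\|c_0\|_{(m)}$ is bounded away from zero, or if $\|u^*\|_0\le m$, then the conclusions of Theorems 1 and 2 hold. For arbitrary $c_0$, the conclusion of Theorem 1 holds with $\hat\theta$ and $\hat\sigma^2$ replaced by $\hat\theta+\mathcal G/\sqrt{N\delta}$ and $\hat\sigma^2+1$, where $\mathcal G$ is an independent standard normal variable.*

When $\|\beta^*\|_0\le m$, neither the profile $c_0$ nor $H^{-1}c_0$ needs to be sparse.

# Supplemental Material

## S1 Proofs of Main Results

The proofs use Lemmas S1–S5, which are stated and proved in Section S2. Define
$$
g(x,z)=\sum_{y=\pm1}w(y)\,y\,f(x|y,z)\,P(Y=y|Z=z).
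$$
This function is $\alpha$-smooth in $x$, uniformly in $z$. For any $\beta$ and $\beta'$,
$$
R(\beta)-R(\beta')=E\int_{\beta'^TZ}^{\beta^TZ}g(x,Z)\,dx,\quad
\nabla R(\beta)=E[Zg(\beta^TZ,Z)],\quad
\nabla^2R(\beta)=E[ZZ^Tg'(\beta^TZ,Z)], \tag{S1}
$$
where $g'$ is the derivative in $x$.

### S1.1 Proof of Lemma 1

By (3.1), $\Lambda\to\infty$ and $\rho_n\to0$, so $h_m\le h_s\to0$. For large $n$ we have $\Lambda\le\log(1/\rho_n)\le\alpha\nu\log(1/h_s)$. Consequently
$$
r_1\to0,\qquad \tau_1/r_1\le\Lambda^{-1}+r_1^{\nu-1}\to0,\qquad \Lambda\tau_2\to0 .
$$
All three target accuracies are at least $n^{-1/2}$. Thus the requirements on $r/\tau$ in Condition $\mathsf C$ of Section S2 hold in each step. We check the other requirements using the identity $kM_n^2\log d/n=h_k^{2\alpha+1}$.

*Step 2 of the procedure.* By Assumption 6, $\|\hat\beta_0-\beta^*\|_2\le r_0$ with probability tending to one. Condition on fold 1 and on this event. If $r_0$ is small enough, the term $C\|\beta-\beta^*\|_2^\nu$ in Lemma S1(a) is at most $(\kappa/2)\|\beta-\beta^*\|_2$ on the ball of radius $3r_0/\kappa^2$. Lemma S1(c) gives
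$$
E\|\psi_{h_s}(\beta)\|_\infty^2\le CM_n^2/h_s\le CNh_s^{2\alpha}/(s\log d).
$$
So $\mathsf C(\kappa/2)$ holds, and Lemma S3 yields $\|\tilde\beta-\beta^*\|_2=O_P(h_s^\alpha)$. Hence $\|\tilde\beta-\beta^*\|_2\le r_1$ with probability tending to one. From now on, condition on folds 1–2 and on this event.

*Step 3.* Lemma S1(a) and (c) give $\mathsf C(0)$ with $a^*=\beta^*$ and $\tau=\tau_1$.

*Step 4.* Here $\|u^*\|_2\le1/\kappa$, so $\|a\|_2\le C$ on the relevant ball. By Lemma S1(b) and (c),
$$
\|E\xi(a)-H(a-u^*)\|_2=\|\{E\Gamma_{h_m}(\tilde\beta)-H\}a\|_2\le C\tau_2,\qquad
E\|\xi(a)\|_\infty^2\le \frac{CM_n^2}{h_m^3}\le\frac{CN\tau_2^2}{m\log d}.
$$
This is $\mathsf C(0)$ with $a^*=u^*$ and $\tau=\tau_2$.

By Lemma S5, with probability tending to one, $\|\hat\beta-\beta^*\|_2\le Cr_1$, $\|\hat u\|_2\le C$, and
$$
\|H(\hat\beta-\beta^*)\|_{(m)}\le2\Lambda\tau_1,\qquad \|H(\hat u-u^*)\|_{(m)}\le2\Lambda\tau_2. \tag{S2}
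$$
The lower bound on $\|\hat u\|_2$ follows from
$$
\|\hat u\|_2\ge\kappa\|H\hat u\|_{(m)}\ge\kappa(\|e_1\|_{(m)}-2\Lambda\tau_2). \tag{S3}
$$

Lemma S5 also shows the following, with probability tending to one. If $\|\beta^*\|_0\le m$, then $\hat\beta-\beta^*$ is $(A+1)m$-sparse with Euclidean norm at most $\Lambda\tau_1$. If $\|u^*\|_0\le m$, then $\hat u-u^*$ is $(A+1)m$-sparse with Euclidean norm at most $\Lambda\tau_2\to0$.

For an $(A+1)m$-sparse vector $a$ and any $a'$, we have $|a^Ta'|\le\sqrt{A+1}\,\|a\|_2\|a'\|_{(m)}$. In either case of Assumption 5, (S2) therefore gives
$$
|(\hat u-u^*)^TH(\hat\beta-\beta^*)|\le C\Lambda^2\tau_1\tau_2 .
$$
Finally, $h_m^\alpha\le r_1$ and $\tau_2\le1$ for large $n$, so
$$
\tau_1\tau_2=h_m^{2\alpha-1}+h_m^\alpha r_1^{\nu-1}+r_1^\nu\tau_2\le h_m^{2\alpha-1}+2r_1^\nu\le2\Lambda^2\rho_n .\qquad\blacksquare
$$

### S1.2 Proofs of Theorems 1 and 2

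Condition on folds 1–4 and on the event of Lemma 1. By Lemma S1(a), the last two terms of (2.2) are together at most $C(\delta^\alpha+\Lambda^4\rho_n)$ in absolute value. This is $o\{(n\delta)^{-1/2}\}$, because $n\delta^{2\alpha+1}\to0$ and $\sqrt{n\delta}\,\Lambda^4\rho_n=\Lambda^4e^{-\Lambda}\to0$.

The variables $V_i=\sqrt\delta\,\hat u^T\psi_{\delta,i}(\hat\beta)$ are conditionally i.i.d. By Lemma S1,
$$
|EV_i|\le C\sqrt\delta,\qquad EV_i^2=\hat u^T\Sigma^*\hat u+O(\delta+r_1),\qquad EV_i^4\le C/\delta,
$$
and $c\le\hat u^T\Sigma^*\hat u\le C$. By Cauchy–Schwarz, $E|V_i|^3\le C\delta^{-1/2}$. The Berry–Esseen theorem shows that the standardized sum of the $V_i$ is within $C(N\delta)^{-1/2}$ of $N(0,1)$ in Kolmogorov distance.

Also $\operatorname{Var}(\hat\sigma^2)\le C/(N\delta)\to0$, so $\hat\sigma^2=\hat u^T\Sigma^*\hat u+o_P(1)$. These bounds are uniform on the conditioning event, and Theorem 1 follows from (2.2).

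For Theorem 2, write
$$
\hat U_n=\sqrt{N\delta}\,(\hat\theta-\theta^*)/\hat\sigma+\sqrt{N\delta}\,\theta^*/\hat\sigma .
$$
Part 1 follows from Theorem 1. In part 2, Lemma 1 gives $\|\hat u-u^*\|_2=o_P(1)$, and hence $\hat\sigma/\sigma_u\to1$ in probability. $\blacksquare$

### S1.3 Proof of Theorem 3, Part 1

Suppose the sets $\{(x,z):x<\beta^Tz\}$ with $\|\beta\|_0\le s$ shatter $V\ge s+1$ points. Sauer's lemma, applied to each support, gives $2^V\le d^s\{eV/(s+1)\}^{s+1}$. Hence $V\le Cs\log d$. The same holds for the sets $\{x>\beta^Tz\}$.

For a class of sets of VC dimension $V$, the expected uniform deviation of the empirical measure of $N$ observations is at most $C\sqrt{V/N}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Therefore
$$
E\{R(\hat\beta_0)-R(\beta^*)\}\le C\sqrt{s\log d/n}\to0,
$$
and (4.1) gives Assumption 6. Assumption 5 holds because $\|u^*\|_0=1+\|\omega^*\|_0$.

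We have $\rho_n^*\to0$ and $\rho_n^*\asymp n^{-\alpha/(2\alpha+1)}+\rho_n$. The chosen bandwidth satisfies $n\delta\to\infty$, $\sqrt{n\delta}\,\rho_n^*\to0$ and $\sqrt{n\delta}\,t_n\to\infty$. The first two relations give (3.1). Theorems 1 and 2 then apply along every sequence in $\mathcal P(s,s')$, which proves the uniform statements. $\blacksquare$

### S1.4 Proof of Theorem 3, Part 2

**Step 1: a family of link functions.** Put
$$
\bar w=\frac{w(1)+w(-1)}2,\qquad \eta_w=\frac{w(-1)-w(1)}{2\bar w}\in(-1,1).
$$
Fix an $\alpha$-smooth function $\Psi$ such that $\Psi'>0$, $|\Psi|\le(1-|\eta_w|)/2$, and
$$
\Psi(x)=c_1(x+|x|^\nu)\quad\text{for }|x|\le x_0 .
$$
Such a function exists for small $c_1,x_0>0$. Indeed, $|x|^\nu$ is either $x^2$, or $|x|^\alpha$ with $\alpha<2$, and its derivative vanishes at zero.

For $\iota\in\{0,1\}$, fix an infinitely differentiable $\phi$ supported on $[-1,1]$, with $\phi(x)=1+\iota x$ for $|x|\le1/2$. Choose $0<t_0\le1\wedge(x_0/2)$ with $t_0^{1-1/\alpha}(1\vee\|\phi'\|_\infty)\le1/2$. Define
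$$
T(x,t)=\begin{cases}x-t\,\phi\big((x-t)/|t|^{1/\alpha}\big),&0<|t|\le t_0,\\ x-t,&\text{otherwise},\end{cases}
\qquad F(x,t)=\Psi(T(x,t)).
$$
Then $T(t,t)=0$ and $1/2\le\partial_xT\le3/2$. We record four properties.

(F1) *$F(\cdot,t)$ is $\alpha$-smooth, uniformly in $t$.* For $0<|t|\le t_0$ and $1\le j\le\ell$, the function $\partial_x^jT$ is bounded by $1+C|t|^{1-j/\alpha}\le C$. Its $\zeta$-Hölder constant is at most $C|t|^{1-(j+\zeta)/\alpha}\le C$. Each $\Psi^{(j)}(T)$ is also bounded and $\zeta$-Hölder. The derivatives of $F$ up to order $\ell$ are polynomials in these functions. For other $t$, $F(\cdot,t)$ is a translate of $\Psi$.

(F2) *$F(t,t)=0$ and $0<\partial_xF\le C$. Also $\partial_xF\ge c$ for $|x|\le2$ and $|t|\le1$. If $\iota=0$, then $\partial_xF(t,t)=c_1$ for every $t$.* These follow from $\partial_xF=\Psi'(T)\partial_xT$ and $|T|\le3|x-t|/2$.

(F3) *With $\varphi$ the standard normal density, $\int\{F(x,t)-\Psi(x)\}^2\varphi(x)\,dx\le C|t|^{2+1/\alpha}$.* For $|t|\le t_0$ the difference is at most $C|t|$ and vanishes outside an interval of length $2|t|^{1/\alpha}$. For $|t|>t_0$ the bound follows from boundedness of $\Psi$.

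(F4) *For $|t|\le t_0$, $F(0,t)\ge c_1(-t+\iota|t|^{2-1/\alpha}+|t/2|^\nu)$.* Indeed, $T(0,t)=-t+\iota|t|^{2-1/\alpha}$, and its absolute value lies between $|t|/2$ and $3|t|/2\le x_0$.

**Step 2: the distributions.** In every distribution below, $Z$ is uniform on $\{-1,1\}^d$, $X\sim N(0,1)$ is independent of $Z$, and $E(Y|X,Z)=\eta_w+G(X,Z)$. Then $g(x,z)=\bar w\varphi(x)G(x,z)$. For unit vectors $v$ we have $E(v^TZ)^4\le3$, so the Paley–Zygmund inequality gives
$$
P(|v^TZ|\ge1/2)\ge3/16. \tag{S4}
$$

For $\|\beta\|_2\le1/4$, let $P_\beta$ correspond to
$$
G(x,z)=z_1F(z_1x,\ z_1\beta^Tz).
$$
This function increases in $x$ and vanishes at $x=\beta^Tz$.

Fix an integer $1\le k\le s$ and a small $\lambda>0$. For $S\subset\{2,\dots,d\}$ with $|S|=k$, write $P_S$ for $P_\beta$ with $\beta=\lambda k^{-1/2}\mathbf 1_S$. Let $W$ have the law of $k^{-1/2}\sum_{j\in S}Z_j$, and put $\bar F(x)=EF(x,\lambda W)$. Let $Q$ correspond to $G(x,z)=z_1\bar F(z_1x)$.

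The variable $W$ is symmetric and satisfies $P(|\lambda W|>t_0)\le C\lambda^4$. Hence (F4) and (S4) give, for small $\lambda$,
$$
\bar F(0)\ge c_1E\Big[\big(\iota|\lambda W|^{2-1/\alpha}+|\lambda W/2|^\nu\big)\mathbf 1\{|\lambda W|\le t_0\}\Big]-C\lambda^4\ge c(\iota\lambda^{2-1/\alpha}+\lambda^\nu).
$$
By (F2), $\bar F(0)\le C\lambda$, $0<\bar F'\le C$, and $\bar F'\ge c$ on $[-2,2]$. So $\bar F$ has a unique zero $\theta_Q$, and
$$
-C\lambda\le\theta_Q\le-c(\iota\lambda^{2-1/\alpha}+\lambda^\nu). \tag{S5}
$$
Under $Q$, the function $G(\cdot,z)$ increases and vanishes at $x=\theta_Qz_1$.

**Step 3: membership in the class.** The density $f(x|y,z)$ is proportional to $\varphi(x)\{1+y(\eta_w+G(x,z))\}$, with a normalizing constant bounded away from zero. Assumption 1 thus follows from (F1). Assumption 3 holds with $M=1$.

Let $\beta^\circ$ equal $\beta$ under $P_\beta$, and $\theta_Qe_1$ under $Q$. Put $\Delta=\beta'-\beta^\circ$ for an arbitrary $\beta'$. The integral $\int_{\beta^{\circ T}Z}^{\beta'^TZ}g(x,Z)\,dx$ is always nonnegative. By the slope bounds above, it is at least $c\{(\Delta^TZ)^2\wedge1\}$ when $|\beta^{\circ T}Z|\le1$.

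Since $\|\beta^\circ\|_2\le1/4$, we have $P(|\beta^{\circ T}Z|>1)\le1/16$. Together with (S1) and (S4), this yields
$$
R(\beta')-R(\beta^\circ)\ge c(\|\Delta\|_2^2\wedge1).
$$
Thus $\beta^*=\beta^\circ$, and both (4.1) and the lower eigenvalue bound hold. The upper eigenvalue bound follows from $|g'|\le C$. In particular, $\theta^*=0$ under every $P_S$, while $\theta^*=\theta_Q$ under $Q$.

Because $G$ vanishes at the threshold, $H=\bar wE[ZZ^T\varphi(\beta^{*T}Z)\,\partial_xG(\beta^{*T}Z,Z)]$. Consider the scalar weight multiplying $ZZ^T$.

- Under $Q$ and under $P_{te_1}$ it is constant, so $\omega^*=0$.
- Under $P_S$ with $\iota=0$ it depends only on $Z_S$, by (F2). Hence $H_{\gamma\theta}=0$ and $\omega^*=0$.
- Under $P_S$ with $\iota=1$ it depends only on $Z_{\{1\}\cup S}$. Hence $H$ is block diagonal and $\|\omega^*\|_0\le k$.

So $Q$ and all the $P_S$ belong to $\mathcal P(s,s')$ for both of the choices
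$$
(\iota,k)=(1,\ s\wedge s')\qquad\text{and}\qquad(\iota,k)=(0,\ s). \tag{S6}
$$

**Step 4: indistinguishability.** Let $\eta_S$ and $\bar\eta$ denote $E(Y|X,Z)$ under $P_S$ and $Q$, and put $D_S=\eta_S-\bar\eta$. Summing over $Y$ gives
$$
E_Q\Big[\frac{dP_S}{dQ}\frac{dP_{S'}}{dQ}\Big]=1+E\Big[\frac{D_SD_{S'}}{1-\bar\eta^2}\Big]. \tag{S7}
$$

Condition on $(X,Z_1)$, which fixes $\bar\eta$. Then $D_S$ is a symmetric function of $Z_S$, and it is the same function for every $S$. It has mean zero by the definition of $\bar F$. Its Walsh expansion is therefore
$$
D_S=\sum_{j=1}^kb_j\sum_{I\subset S,\,|I|=j}\ \prod_{i\in I}Z_i,
$$
with coefficients $b_j=b_j(X,Z_1)$ that do not depend on $S$. Writing $L=|S\cap S'|$, we obtain
$$
0\le E(D_SD_{S'}|X,Z_1)=\sum_{j\ge1}b_j^2\binom Lj\le\frac Lk\sum_{j\ge1}b_j^2\binom kj=\frac LkE(D_S^2|X,Z_1).
$$
Since $\bar\eta=E(\eta_S|X,Z_1)$, property (F3) gives
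$$
ED_S^2\le E\{\eta_S-\eta_w-Z_1\Psi(Z_1X)\}^2\le CE|\lambda W|^{2+1/\alpha}\le C\lambda^{2+1/\alpha}.
$$
As $1-\bar\eta^2\ge c$, the quantity (S7) is at most $1+C_1\lambda^{2+1/\alpha}L/k$ for a constant $C_1$. Choose
$$
\lambda=\Big(\frac{\epsilon k\log d}{C_1n}\Big)^{\frac\alpha{2\alpha+1}},
$$
which tends to zero by (4.2).

Let $\bar P$ be the uniform mixture of the product measures $P_S^n$, and let $S,S'$ be independent and uniform. We have $d^{\epsilon L}\le\sum_{I\subset S\cap S'}d^{\epsilon|I|}$ and $P(I\subset S')\le\{k/(d-1)\}^{|I|}$. Hence
$$
1+\chi^2(\bar P,Q^n)\le E\,d^{\epsilon L}\le\Big(1+\frac{kd^\epsilon}{d-1}\Big)^k\le\exp(2d^{-\epsilon})\to1. \tag{S8}
$$
Thus the total variation distance between $\bar P$ and $Q^n$ tends to zero.

**Step 5: conclusion.** Passing to subsequences, we may assume that the same term of (1.2) is the largest for every $n$.

If it is the second or the third term, use the first or the second choice in (S6), respectively. Then (S5) gives $|\theta_Q|\ge c\rho_n^*\ge t_n$ for large $n$. Since $\bar P$ is a mixture of null distributions, (S8) proves the claim.

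If it is the first term, compare $P_0$ with $P_{t_ne_1}$. The computation in (S7), together with (F3), gives
$$
1+\chi^2(P_{t_ne_1}^n,P_0^n)\le(1+Ct_n^{2+1/\alpha})^n\to1 .\qquad\blacksquare
$$

### S1.5 Proof of Theorem 4

By (S5), along a subsequence one of the choices in (S6) gives $\sqrt{n\delta}\,\theta_Q\le-c$. Suppose that $\check\theta$ and $\check\sigma$ exist.

Convergence along every sequence implies uniform convergence over the class. Since $\theta^*=0$ under each $P_S$, we get $\bar P(\check\theta\le0)\to1/2$. On the other hand, with $\Phi$ the standard normal distribution function,
$$
Q^n(\check\theta\le0)\ge Q^n\Big\{\frac{\sqrt{n\delta}\,(\check\theta-\theta_Q)}{\check\sigma}\le\frac cC\Big\}-o(1)\to\Phi(c/C)>\frac12 .
$$
This contradicts (S8). $\blacksquare$

### S1.6 Proof of Theorem 5

Sections S1.1 and S1.2 use only that $e_1$ is a unit vector, except in (S3). If $\|c_0\|_{(m)}\ge c$, then (S3) still bounds $\|\hat u\|_2$ from below. If $\|u^*\|_0\le m$, then $\|\hat u\|_2\ge\|u^*\|_2-o_P(1)\ge\kappa-o_P(1)$. This proves the first assertion.

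For the second, represent $\mathcal G=-N^{-1/2}\sum_i\mathcal G_i$ with i.i.d. standard normal $\mathcal G_i$. Repeat Section S1.2 with $V_i+\mathcal G_i$ as the summands. Their variance is $1+\hat u^T\Sigma^*\hat u+o(1)$ and their fourth moment is $O(1/\delta)$. No lower bound on $\|\hat u\|_2$ is then required. $\blacksquare$

## S2 Proofs of Additional Technical Lemmas

**Lemma S1.** *Let Assumptions 1–4 hold. For $0<b\le1$, any $\beta$ with $\Delta=\beta-\beta^*$, and any unit vector $v$:*

(a) $\|\nabla R_b(\beta)-H\Delta\|_2\le C(b^\alpha+\|\Delta\|_2^\nu)$;

(b) $\|E\Gamma_b(\beta)-H\|_{\rm op}\le C(b^{\alpha-1}+\|\Delta\|_2^{\nu-1})$;

(c) $E\|\psi_b(\beta)\|_\infty^2\le CM_n^2/b$ *and* $E\|\Gamma_b(\beta)v\|_\infty^2\le CM_n^2/b^3$;

(d) $|bE\{v^T\psi_b(\beta)\}^2-v^T\Sigma^*v|\le C(b+\|\Delta\|_2)$ *and* $E\{v^T\psi_b(\beta)\}^4\le C/b^3$;

(e) $c\le v^T\Sigma^*v\le C$.

*Proof.* A change of variable, followed for $\Gamma_b$ by an integration by parts, gives
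$$
\nabla R_b(\beta)=E\Big[Z\int K(t)g(\beta^TZ+bt,Z)\,dt\Big],\qquad
E\Gamma_b(\beta)=E\Big[ZZ^T\int K(t)g'(\beta^TZ+bt,Z)\,dt\Big].
$$
By Taylor's theorem and Assumption 2, the inner integrals differ from $g(\beta^TZ,Z)$ and $g'(\beta^TZ,Z)$ by at most $Cb^\alpha$ and $Cb^{\alpha-1}$, respectively. The function $g'$ is $(\nu-1)$-Hölder on $\mathbb R$, and $\nabla R(\beta^*)=0$. So (S1) gives
$$
|v^T\{\nabla R_b(\beta)-H\Delta\}|\le CE\big[|v^TZ|(b^\alpha+|\Delta^TZ|^\nu)\big],
$$
$$
|v^T\{E\Gamma_b(\beta)-H\}v|\le CE\big[(v^TZ)^2(b^{\alpha-1}+|\Delta^TZ|^{\nu-1})\big].
$$
Hölder's inequality and Assumption 3 prove (a) and (b).

Given $(Y,Z)$, the event $|X-\beta^TZ|\le b$ has probability at most $2C_0b$. Also $E\|Z\|_\infty^2\le M_n^2$ and $E[\|Z\|_\infty^2(v^TZ)^2]\le C_0^{1/2}M_n^2$. These facts give (c) and the fourth-moment bound in (d). The rest of (d) follows from the Lipschitz continuity of $f$ and the identity
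$$
bE\{v^T\psi_b(\beta)\}^2=E\Big[w(Y)^2(v^TZ)^2\int K^2(t)f(\beta^TZ+bt|Y,Z)\,dt\Big].
$$

The upper bound in (e) holds because $f$ is bounded. For the lower bound, let $t>0$. The inequality $0\le f(x\pm t)\le f(x)\pm tf'(x)+Ct^\nu$ gives $|f'(x)|\le f(x)/t+Ct^{\nu-1}$. Therefore
$$
\kappa\le v^THv\le E\big[w(Y)(v^TZ)^2|f'(\beta^{*T}Z|Y,Z)|\big]\le Cv^T\Sigma^*v/t+Ct^{\nu-1}.
$$
Choose $t$ so that the last term equals $\kappa/2$. $\blacksquare$

The next lemma uses the following known inequality (Dümbgen et al., 2010). For $p\ge2$, $\Pi(S)=\|S\|_p^2/2$ and all $S,\xi\in\mathbb R^d$,
$$
\Pi(S+\xi)\le\Pi(S)+\nabla\Pi(S)^T\xi+\tfrac{p-1}2\|\xi\|_p^2. \tag{S9}
$$

**Lemma S2.** *Let $\xi_t$ be adapted to a filtration $(\mathcal F_t)$, with $E(\|\xi_t\|_\infty^2|\mathcal F_{t-1})\le\sigma^2$. Put $\mu_t=E(\xi_t|\mathcal F_{t-1})$, $S_t=\sum_{i\le t}\xi_i$ and $p=2\log d$.*

(a) *If $\nabla\Pi(S_{t-1})^T\mu_t\le0$ for all $t$, then $E\|S_N\|_\infty^2\le2eN\sigma^2\log d$.*

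(b) *In all cases, $E\|\sum_{t\le N}(\xi_t-\mu_t)\|_\infty^2\le8eN\sigma^2\log d$.*

*Proof.* For (a), take expectations in (S9), sum over $t$, and use $\|\cdot\|_\infty^2\le\|\cdot\|_p^2\le e\|\cdot\|_\infty^2$. For (b), apply (a) to $\xi_t-\mu_t$ with $4\sigma^2$ in place of $\sigma^2$. $\blacksquare$

We now analyze the routines of Section 2.2 under Assumption 4. Put $\mu(a)=E\xi(a)$ and $D=3r/\kappa^2$.

**Condition $\mathsf C(\vartheta)$.** We have $\|a_0-a^*\|_2\le r$, $r/\tau\to\infty$ and $\log(r/\tau)=O(\log n)$. Whenever $\|a-a^*\|_2\le D$,
$$
\|\mu(a)-H(a-a^*)\|_2\le C\tau+\vartheta\|a-a^*\|_2,\qquad E\|\xi(a)\|_\infty^2\le\frac{CN\tau^2}{k\log d}.
$$

The probability bounds below are uniform over all inputs that satisfy this condition with the same constants and the same $r$ and $\tau$. They may therefore be applied conditionally on earlier folds.

**Lemma S3.** *Under $\mathsf C(\kappa/2)$, if $\|a^*\|_0\le k$, then $\|a_{\rm T}-a^*\|_2=O_P(\tau)$.*

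*Proof.* Let $\varepsilon_j=\|a^{(j)}-a^*\|_2$ and $y=a^{(j-1)}-\kappa\bar\xi_j$. Let $I$ be the set of retained coordinates and $S$ the support of $a^*$. Then
$$
a^{(j)}-a^*=(y-a^*)_{I\cup S}-y_{S\setminus I}.
$$
If $S\setminus I$ is nonempty, then $|S\setminus I|\le k$ and $|I\setminus S|\ge(A-1)k$. Every entry of $y_{S\setminus I}$ is no larger in magnitude than every entry of $y_{I\setminus S}=(y-a^*)_{I\setminus S}$. So $\|y_{S\setminus I}\|_2^2\le\|(y-a^*)_{I\cup S}\|_2^2/(A-1)$, and
$$
\varepsilon_j\le(1+\kappa^2/4)\|(y-a^*)_{I\cup S}\|_2 .
$$

The eigenvalues of $\kappa H$ lie in $[\kappa^2,1]$. When $\varepsilon_{j-1}\le D$, the condition therefore gives
$$
\|(y-a^*)_{I\cup S}\|_2\le(1-\kappa^2/2)\varepsilon_{j-1}+C\tau+\sqrt{(A+1)k}\,\|\bar\xi_j-\mu(a^{(j-1)})\|_\infty .
$$
In that case $\varepsilon_j\le q\varepsilon_{j-1}+\Xi_j$, where $q=1-\kappa^2/4$ and
$$
\Xi_j=C\tau+C\sqrt k\,\|\bar\xi_j-\mu(a^{(j-1)})\|_\infty\mathbf 1\{\varepsilon_{j-1}\le D\}.
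$$

For large $n$ we have $2J^2\le N$, so $N_j\ge N/\{4(J-j+1)^2\}$. Applying Lemma S2(b) conditionally on the earlier batches gives $E\Xi_j\le C(J-j+1)\tau$. By Markov's inequality,
$$
P\Big(\sum_{j=1}^J\Xi_j>r\Big)\le CJ^2\tau/r\to0 .
$$
Outside this event, induction shows that $\varepsilon_j\le2r\le D$ for all $j$. Hence $\varepsilon_J\le q^Jr+\sum_jq^{J-j}\Xi_j$. The first term is at most $\tau$ for large $n$, by the choice of $J$. The second has expectation at most $C\tau\sum_{i\ge0}(i+1)q^i\le C\tau$. $\blacksquare$

**Lemma S4.** *Under $\mathsf C(0)$, with no sparsity assumption on $a^*$, we have $\|a_{\rm B}-a^*\|_2\le D$ and $\|H(a_{\rm B}-a^*)\|_{(k)}=O_P(\tau)$.*

*Proof.* Every iterate satisfies $\|a_t-a^*\|_2\le r+2r/\kappa^2\le D$, and so does their average. The iterate $a_t$ depends only on the first $t-1$ observations. If $q_t\ne0$, then
$$
q_t^T\mu(a_t)\le q_t^TH(a_0-a^*)-\frac{2r}{\kappa^2}q_t^THq_t+C\tau\le\frac r\kappa-\frac{2r}\kappa+C\tau,
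$$
which is negative for large $n$. Both parts of Lemma S2 therefore apply, with $\sigma^2=CN\tau^2/(k\log d)$. They give
$$
E\Big\|\frac1N\sum_t\mu(a_t)\Big\|_\infty\le\frac1NE\|S_N\|_\infty+\frac1NE\Big\|\sum_t\{\xi_t(a_t)-\mu(a_t)\}\Big\|_\infty\le\frac{C\tau}{\sqrt k}.
$$
Finally, $H(a_{\rm B}-a^*)$ is within $C\tau$ of $N^{-1}\sum_t\mu(a_t)$ in Euclidean norm. Hence $E\|H(a_{\rm B}-a^*)\|_{(k)}\le C\tau$. $\blacksquare$

**Lemma S5.** *Under $\mathsf C(0)$, if $\Lambda\to\infty$, then with probability tending to one,*
$$
\|\hat a-a^*\|_2\le D\qquad\text{and}\qquad\|H(\hat a-a^*)\|_{(k)}\le2\Lambda\tau .
$$
*If also $\|a^*\|_0\le k$, then with probability tending to one, $\|\hat a-a^*\|_0\le(A+1)k$ and $\|\hat a-a^*\|_2\le\Lambda\tau$.*

*Proof.* Let $\mathcal E=\{\|a_{\rm T}-a_0\|_2\le2r\}$. On $\mathcal E$ we have $\|a_{\rm T}-a^*\|_2\le3r\le D$. The selection sample is independent of $a_{\rm T}$, so $\mathsf C(0)$ and Lemma S2(b) give
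$$
\|\bar\xi-H(a_{\rm T}-a^*)\|_{(k)}\mathbf 1_{\mathcal E}=O_P(\tau). \tag{S10}
$$
If $a_{\rm T}$ is selected, then $\|H(\hat a-a^*)\|_{(k)}\le\Lambda\tau+O_P(\tau)$. Otherwise Lemma S4 applies. This proves the first assertion.

If $\|a^*\|_0\le k$, Lemma S3 gives $\|a_{\rm T}-a^*\|_2=O_P(\tau)=o_P(r)$. Thus $P(\mathcal E)\to1$, and (S10) gives $\|\bar\xi\|_{(k)}=O_P(\tau)$. So $a_{\rm T}$ is selected with probability tending to one. Since $a_{\rm T}$ has at most $Ak$ nonzero entries, the second assertion follows. $\blacksquare$
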